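# UNEQUAL SOPHISTICATION AND LEARNING IN REPEATED GAMES

Claude

*Autonomous unpublished manuscript*

Nachbar (1997) showed that, in many repeated games, a player who can learn every strategy in a neutral class has no best response in that class. This blocks the natural argument that cautious Bayesians must learn equilibrium, which asks each player to allow for the other's strategy. This paper shows that it is enough for one of them to do so, provided the other is *humble*: he would learn to predict an opponent who knew his strategy and best responded to it. The setting is a two-player discounted repeated game with smooth, full support, private payoff shocks, which may be arbitrarily small. Players are graded by the running time of the strategies that they can learn and use. If their levels differ and the weaker player is humble, then both learn to predict and play converges almost surely to equilibrium, whatever their priors are in other respects. Humility is necessary for the weaker player to predict. With logit shocks and rational parameters, humble players exist at every level. When levels are equal, convergence can fail even if both players are humble.

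KEYWORDS: Repeated games, Bayesian learning, grain of truth, complexity.

## 1. INTRODUCTION

### 1.1. *Overview*

Kalai and Lehrer (1993), hereafter KL, proved that Bayesian players converge to equilibrium if the true distribution of play is absolutely continuous with respect to each player's belief. It is tempting to derive this hypothesis from caution. Each player takes seriously every strategy in some large class, each finds a best response in that class, and so each has allowed for the truth. Nachbar (1997) showed why the derivation fails. When the class is defined by complexity, a cautious player's best response is, in many games, more complicated than anything he expects to face. Two such players cannot both be right about each other.

One of them can be right, however. This paper shows that one is enough if the other allows for being outwitted. The result is a theory of the kind Nachbar sought: conditions imposed on each player separately that, for players of unequal sophistication, force convergence to equilibrium. The players need not share a prior, a forecast, or a rule for selecting equilibria.

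The theory has two restrictions. There are two players, and payoffs are subject to private shocks, so that optimal behavior responds continuously to beliefs. Optimization is exact and discount factors are arbitrary.

Section 1.2 describes the argument, Section 1.3 gives an example, and Section 1.4 discusses related work. Section 2 contains definitions and Section 3 the results. The longer proofs are in the Appendix.

### 1.2. *An Informal Exposition*

#### 1.2.1. *Levels*

For rational $\alpha\ge1$, consider the strategies that can be computed at date $t$ in time $2^{O((\log t)^\alpha)}$. The case $\alpha=1$ is polynomial time. A player has *level* $\alpha$ if his belief allows for all of these strategies, in KL's sense, and his own optimal strategy needs only slightly more time. The extra time is the price of Nachbar's theorem.

If two players have different levels, the stronger one's belief allows for the weaker one's strategy. The reverse is generally false.

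#### 1.2.2. *Humility*

Call a player *humble* if he would learn to predict an opponent who knew his strategy and best responded to it. This property makes no reference to the actual opponent's belief.

No one can learn to predict an informed opponent who simply contradicts every forecast. An informed opponent who *optimizes* is different. His behavior depends continuously on the forecast, so some forecasts are self-fulfilling.

#### 1.2.3. *The Main Result*

The Theorem states that humble players of levels $\alpha_1$ and $\alpha_2$ are guaranteed to converge to equilibrium if and only if $\alpha_1\ne\alpha_2$. There are three steps.

First, the stronger player's prior is irrelevant to every almost sure property of play. The distribution of play has the same null sets as it would if he knew the weaker player's strategy from the outset. Hence the weaker player learns to predict exactly when he is humble. The difficulty is to show that square summable forecast errors cause only square summable changes in the behavior of a patient player.

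Second, with logit shocks and rational parameters, humility is compatible with caution at every level. A suitable belief holds one hypothesis at a time and discards it, after a delay, when a likelihood ratio test rejects it. The belief makes no reference to payoffs. The delay limits what a patient and informed opponent can gain by manipulating the test.

Third, players of equal level can be caught in a correlated equilibrium whose signals are too complicated for either player's tests to exploit.

### 1.3. *An Example*

Let each player choose $a_i\in\{-1,1\}$, with payoffs $u_1=u_2=2a_1a_2$, logit shocks with parameter 1, and discount factors 0. Identify a mixed action with its mean. A player who forecasts $y$ plays $\tanh(2y)$. The equilibria of the stage game are the profiles $(y,y)$ with $y=\tanh(2y)$. There are three of them.

Suppose that player 2 forecasts $y_t$ and that player 1 is stronger. Whatever his prior, player 1 learns player 2's behavior, and so his own action approaches $\tanh(2\tanh(2y_t))$. Player 2 is humble if his forecast approaches this quantity. Play then approaches the set of equilibria.

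Suppose instead that each player $i$ forecasts $s_i/2$, where $s_i\in\{-1,1\}$ changes from date to date. He then plays $s_i\tanh 1$, which is never part of an equilibrium. If the two signs are suitably correlated, each forecast is nevertheless right on average given the forecaster's own sign. Proposition 3 shows that players of the same level can generate such signs from the history.

### 1.4. *Remarks on the Literature*

Nachbar (2005) generalizes the 1997 theorem. Foster and Young (2001) show that, without payoff shocks, exact optimizers who are uncertain of each other's payoffs can fail to predict. The use of shocks follows Harsanyi (1973) and Fudenberg and Kreps (1993).

The closest positive results restrict the learning of all players. Foster and Young (2003) have every player test hypotheses, and obtain approximate equilibrium most of the time. Noguchi (2015) constructs priors for all players under which smooth approximate optimization leads to approximate equilibrium. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtain KL's condition for a rich class of strategies, by giving the players a common reflective oracle, which is not computable. Norman (2022) obtains positive results, in a class of games that includes coordination games, by requiring only optimal play to be learnable. Here one player may hold any sufficiently cautious prior, the other's prior can be computed in slightly more than polynomial time, and play converges almost surely to exact equilibrium of the game with shocks.

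Several ingredients have precedents. Humility is a Bayesian and dynamic relative of the calibration notions of Kakade and Foster (2008) and Foster and Hart (2018), which survive disclosure of the forecast. Their convergence results use a shared forecast and myopic players. Leslie and Collins (2003) exploit unequal learning speeds in particular classes of games. A one-sided grain of truth underlies the payoff bounds of Fudenberg and Levine (1992). The belief in Proposition 2 combines Gold's (1967) learning by enumeration with testing in the spirit of Foster and Young (2003). Proposition 3 derandomizes the link between calibration and correlated equilibrium found by Foster and Vohra (1997).

## 2. SOME BACKGROUND ON REPEATED GAMES

### 2.1. *Basic Definitions*

Player $i\in\{1,2\}$ has a finite action set $A_i$, a stage payoff $u_i$, and a discount factor $\delta_i\in[0,1)$. His opponent is $j$. Dates are $t=0,1,\dots$, and $h_t$ is the publicly observed history of action profiles before date $t$. The length of a history $h$ is $|h|$, and $hg$ is the concatenation of $h$ and $g$.

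A *strategy* $\sigma$ assigns a mixed action $\sigma(h)$ to each history. Its continuation after $h$ is $\sigma_h(g)=\sigma(hg)$. The set $\Sigma_i$ of player $i$'s strategies is compact in the product topology. A profile induces a distribution $\mu(\sigma_1,\sigma_2)$ over paths. For a strategy $\rho$ of player $j$, the likelihood of his first $t$ actions is

$$L_t(\rho)=\prod_{s<t}\rho(h_s)(a_{j,s}).$$

The norm $\|\cdot\|$ is the $\ell^1$ norm, and inequalities between mixed actions are coordinatewise. Let $\varepsilon_t=(t+2)^{-2}$. Then $\sum_t\varepsilon_t<1$ and $\prod_t(1-\varepsilon_t)=1/2$.

### 2.2. *Optimization*

At each date, player $i$ privately observes a vector of shocks, one for each action. The shock to the chosen action is added to his payoff. Shock vectors are integrable, independent across players and dates, and identically distributed over dates. Let $G_i(v)$ be the expectation of $\max_a(v_a+\text{shock}_a)$. The following is assumed throughout.

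ASSUMPTION S: $G_i$ is differentiable, and its gradient $q_i$, the vector of choice probabilities, is Lipschitz and strictly positive.

The leading case is *logit*, in which $q_i(v)(a)$ is proportional to $e^{\lambda_iv_a}$ with $\lambda_i>0$. A *rational logit game* has logit shocks and rational $u_i$, $\delta_i$, and $\lambda_i$.

Against a strategy $\rho$ of player $j$, player $i$'s values are the unique bounded solution of

$$Q^\rho(h,a)=\sum_b\rho(h)(b)\big[u_i(a,b)+\delta_iV^\rho(h(a,b))\big],\qquad V^\rho(h)=G_i\big(Q^\rho(h,\cdot)\big),$$

where $a$ is his own action and $b$ is his opponent's. His optimal behavior, averaged over the current shock, is the strategy

$$B_i\rho(h)=q_i\big(Q^\rho(h,\cdot)\big).$$

Uniqueness gives $(B_i\rho)_h=B_i(\rho_h)$. Values are bounded uniformly in $\rho$, so there is a $\kappa>0$ such that $B_i\rho(h)(a)\ge\kappa$ for all $i,\rho,h,a$.

A profile is an *equilibrium* if $\sigma_1=B_1\sigma_2$ and $\sigma_2=B_2\sigma_1$. Thus both players optimize after every history. Play *converges to equilibrium* if, almost surely, every limit point of the continuation profiles $(\sigma_{1h_t},\sigma_{2h_t})$ is an equilibrium.

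### 2.3. *Beliefs and Prediction*

By Kuhn's Theorem, player $i$'s prior can be represented by a strategy $\beta_i\in\Sigma_j$, his *belief*. He plays $\sigma_i=B_i\beta_i$. He *learns to predict* if $\|\beta_i(h_t)-\sigma_j(h_t)\|\to0$ almost surely. The proof of Proposition 1 shows that forecasts over any finite horizon then become accurate as well.

The belief $\beta_i$ *covers* a strategy $\rho$ if, for every strategy of player $i$, the distribution of play against $\rho$ is absolutely continuous with respect to the distribution against $\beta_i$. This is KL's condition. It holds if the prior gives weight $w>0$ to $\rho$, since then $L_t(\beta_i)\ge wL_t(\rho)$.

I use two standard criteria (Shiryaev (1996, Chapter VII, Section 6)). Let $P$ and $P'$ be generated by profiles that differ only in one player's strategy, which is $\rho$ under $P$ and a strictly positive $\rho'$ under $P'$.

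**(F1)** $P\ll P'$ if and only if $L_t(\rho)/L_t(\rho')$ is $P$-almost surely bounded.

**(F2)** If $\rho$ is bounded away from zero, then $P\ll P'$ if and only if $\sum_t\|\rho(h_t)-\rho'(h_t)\|^2<\infty$ $P$-almost surely.

Criterion (F2) is the Kabanov–Liptser–Shiryaev theorem. That theorem is stated with Hellinger distance, which is comparable to $\|\cdot\|$ when one argument is bounded away from zero.

## 3. LEARNING BETWEEN UNEQUAL PLAYERS

### 3.1. *Levels and Humility*

DEFINITION 1: Let $\alpha\ge1$ be rational. A strategy $\sigma\in\Sigma_i$ belongs to $\Sigma_i^\alpha$ if there are a Turing machine and a constant $c$ with the following property. Given a history $h$ and a positive integer $n$, the machine returns a rational mixed action within $1/n$ of $\sigma(h)$ in at most $2^{c(\log N)^\alpha}$ steps, where $N=|h|+n+2$. Let $\Sigma_i^{\alpha+}=\bigcap_{\alpha'>\alpha}\Sigma_i^{\alpha'}$.

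These classes are countable and do not depend on payoffs. They play the role of Nachbar's conventional sets.

DEFINITION 2: A belief $\beta_i$ is *$\alpha$-cautious* if it covers every strategy in $\Sigma_j^\alpha$. Player $i$ has *level* $\alpha$ if $\beta_i$ is $\alpha$-cautious and $B_i\beta_i\in\Sigma_i^{\alpha+}$.

DEFINITION 3: The *informed reply* to $\beta_2$ is $\tau=B_1B_2\beta_2$. Let $P^*=\mu(\tau,B_2\beta_2)$. Player 2, or his belief, is *humble* if $\|\beta_2(h_t)-\tau(h_t)\|\to0$ $P^*$-almost surely. He is *strongly humble* if $P^*\ll\mu(\beta_2,B_2\beta_2)$. The definitions for player 1 are symmetric.

By (F2), strong humility implies humility.

### 3.2. *Main Results*

The first proposition makes no assumption about complexity.

PROPOSITION 1: *Suppose that $\beta_1$ covers $\sigma_2=B_2\beta_2$. Let $\sigma_1=B_1\beta_1$ and $P=\mu(\sigma_1,\sigma_2)$, and let $\tau$ and $P^*$ be as in Definition 3.*

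1. *$P$ and $P^*$ are mutually absolutely continuous. Almost surely, $\sum_t\|\beta_1(h_t)-\sigma_2(h_t)\|^2$ and $\sum_t\|\sigma_1(h_t)-\tau(h_t)\|^2$ are finite.*
2. *If player 1's prior gives weight $w>0$ to $\sigma_2$, then*
$$E_P\sum_t\|\sigma_1(h_t)-\tau(h_t)\|^2\le C\big(1+\log(1/w)\big),$$
*where $C$ depends only on the game.*
3. *Player 2 learns to predict if and only if he is humble, and in that case play converges to equilibrium. Moreover, $P\ll\mu(\beta_2,\sigma_2)$ if and only if he is strongly humble.*

The next proposition shows that caution and humility can be had together at little computational cost.

PROPOSITION 2: *Fix the action sets and a rational $\alpha\ge1$. There is an $\alpha$-cautious belief $\beta\in\Sigma_1^{\alpha+}$ such that, in every rational logit game with these action sets, a player 2 who holds $\beta$ has level $\alpha$ and is strongly humble. The same is true with the players exchanged.*

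The last proposition shows that neither unequal levels nor humility can be dispensed with.

PROPOSITION 3: *Consider the game of Section 1.3. Fix a rational $\alpha\ge1$ and $\epsilon>0$.*

1. *There are two strongly humble players of level $\alpha$ such that, with probability at least $1-\epsilon$, both forecast errors stay bounded away from zero and no limit point of the continuation profiles is an equilibrium.*
2. *There is a player of level $\alpha$ who is not humble.*

THEOREM: *Let $\alpha_1,\alpha_2\ge1$ be rational.*

1. *Suppose that player $i$ has level $\alpha_i$, with $\alpha_1>\alpha_2$, in a game satisfying Assumption S. Then player 1 learns to predict, and player 2 does so if and only if he is humble. If he is humble, play converges to equilibrium. If he is strongly humble, the distribution of play is absolutely continuous with respect to both players' beliefs. The case $\alpha_2>\alpha_1$ is symmetric.*
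2. *In every rational logit game there are strongly humble players of levels $\alpha_1$ and $\alpha_2$.*
3. *Convergence to equilibrium holds for all games satisfying Assumption S and all pairs of humble players of levels $\alpha_1$ and $\alpha_2$ if and only if $\alpha_1\ne\alpha_2$.*

PROOF: If $\alpha_1>\alpha_2$, then $\sigma_2\in\Sigma_2^{\alpha_2+}\subset\Sigma_2^{\alpha_1}$. Hence $\beta_1$ covers $\sigma_2$, and statement 1 follows from Proposition 1. Statement 2 follows from Proposition 2. Statement 3 follows from statement 1 and Proposition 3. *Q.E.D.*

The proof of statement 1 uses no bound on the stronger player's complexity. It therefore also applies to the beliefs studied in Nachbar's Proposition 5.

COROLLARY: *In a rational logit game, let player 2 hold the belief of Proposition 2. Let player 1 hold any prior that gives positive weight to every strategy implementable by a randomizing Turing machine that halts with probability one. Then both players learn to predict and play converges to equilibrium.*

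PROOF: The probabilities in $\sigma_2$ are computable to any precision. A machine can therefore sample from them exactly, by generating the digits of a uniform random number until it has been located among the cumulative probabilities. So $\beta_1$ covers $\sigma_2$, and Proposition 1 applies. *Q.E.D.*

REMARK 1: Nachbar's obstacle is still present. Take Matching Pennies with logit shocks and $\delta_2=0$, where player 2 wants to match. Suppose that he is $\alpha$-cautious and that $\sigma_2\in\Sigma_2^\alpha$. Some pure strategy in $\Sigma_1^\alpha$ always picks an action to which $\sigma_2(h_t)$ gives probability at most $1/2+\varepsilon_t$. Player 2 learns to predict this strategy, and so he eventually matches it with probability bounded above $1/2$, a contradiction. This is why Definition 2 uses $\Sigma^{\alpha+}$.

REMARK 2: The belief in Proposition 2 covers each strategy in $\Sigma_1^\alpha$, but I do not claim that it gives each one positive weight. If no complexity bound is imposed, any prior $\xi$ can be made humble by an arbitrarily small contamination. Map $\beta$ to the mixture that gives weight $1-\theta$ to $\xi$ and weight $\theta>0$ to $B_1B_2\beta$. This map is continuous on $\Sigma_1$, by Lemma 1 below and the strict positivity of $B_1B_2\beta$. By the Schauder–Tychonoff theorem it has a fixed point. The fixed point gives weight $\theta$ to its own informed reply, so it is strongly humble.

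### 3.3. *Extensions and Limits*

#### 3.3.1. *The Game without Shocks*

A logit response maximizes discounted payoff plus $1/\lambda_i$ times discounted entropy. It is therefore a uniform $\varepsilon$-best response, in Nachbar's sense, in the game without shocks, with $\varepsilon=\log|A_i|/(\lambda_i(1-\delta_i))$. For large $\lambda_i$, the Theorem thus gives convergence to approximate subgame perfect equilibrium of that game. It makes no claim about exact optimizers in the absence of shocks.

#### 3.3.2. *Three Players*

The argument does not extend to three players, because two informed players can have more than one equilibrium between them. Add to the game of Section 1.3 a third player who does not affect the others' payoffs. Let $y^*>0$ solve $y=\tanh(2y)$. At each history, let players 1 and 2 both play $-y^*$ if the third player's forecast of player 1 is positive, and $y^*$ otherwise. Each of the two then best responds to the truth. Whatever the third player's belief, his forecast is always wrong by at least $y^*$.

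## APPENDIX

Below, $C$ denotes constants that depend only on the game, and $\delta=\max(\delta_1,\delta_2)$. Let $K$ bound $|u_i+\delta_iV^\rho|$ and $|V^\rho|$ for all $i$ and $\rho$. Let $\Lambda$ satisfy $\|q_i(v)-q_i(v')\|\le\Lambda\|v-v'\|_\infty$. Given strategies $\rho,\rho'$ of player $j$, write

$$d(h)=\|\rho(h)-\rho'(h)\|,\qquad d_l^*(h)=\max_{|g|<l}d(hg),\qquad e(h)=\|B_i\rho(h)-B_i\rho'(h)\|.$$

LEMMA 1: *For every $l\ge1$, $e(h)\le C(d_l^*(h)+\delta^l)$. In particular, $B_i$ is continuous.*

PROOF: Let $X(h,a)=|Q^\rho(h,a)-Q^{\rho'}(h,a)|$, $D(h)=\max_aX(h,a)$, and $W(h)=|V^\rho(h)-V^{\rho'}(h)|$. Then $W\le D\le2K$ and $e\le\Lambda D$. The Bellman equations give

$$X(h,a)\le Kd(h)+\delta\sum_b\rho(h)(b)\,W(h(a,b)).\tag{1}$$

Iterating $l$ times,

$$D(h)\le\frac{K}{1-\delta}\,d_l^*(h)+2K\delta^l.\tag{2}$$

*Q.E.D.*

LEMMA 2: *Suppose that $\rho(h)(b)\ge\kappa$ for all $h$ and $b$. Let player $j$ use $\rho$, and let player $i$ use $\sigma\in\{B_i\rho,B_i\rho'\}$. Write $d_t=d(h_t)$ and $e_t=e(h_t)$. Then $E\sum_te_t^2\le C(1+E\sum_td_t^2)$. Moreover, almost surely, $\sum_td_t^2<\infty$ implies $\sum_te_t^2<\infty$.*

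PROOF: Write $E_hW$ for the expectation of $W$ at the history following $h$. Let $Y(h)=\sum_a\sigma(h)(a)X(h,a)$. By (1), and since $\sigma\ge\kappa$,

$$\kappa D(h)\le Y(h)\le Kd(h)+\delta E_hW.\tag{3}$$

The vector $\sigma(h)$ is the gradient of $G_i$ at either $Q^\rho(h,\cdot)$ or $Q^{\rho'}(h,\cdot)$. Since the gradient is Lipschitz,

$$W(h)\le Y(h)+\Lambda D(h)^2\le\big(1+\Lambda D(h)/\kappa\big)Y(h).$$

Choose $\theta>0$ and $\delta'\in(0,1)$ with $\delta(1+\Lambda\theta/\kappa)\le\delta'$. Choose $l\ge1$ with $2K\delta^l\le\theta/2$.

If $D(h)\le\theta$, the last display and (3) give $W(h)\le\delta'E_hW+Cd(h)$. If $D(h)>\theta$, then (2) gives $W(h)\le D(h)\le2Kd_l^*(h)/(1-\delta)$. In both cases $W(h)\le\delta'E_hW+Cd_l^*(h)$. By convexity of the square,

$$W(h)^2\le\delta'E_h(W^2)+Cd_l^*(h)^2.\tag{4}$$

Every action profile has conditional probability at least $\kappa^2$ at every date. Hence

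$$d_l^*(h_t)^2\le\kappa^{-2l}\sum_{k<l}E[d_{t+k}^2\mid h_t].\tag{5}$$

Let $N$ be a bounded stopping time and put $S=E\sum_{t<N}d_t^2$. Since $d\le2$, we have $E\sum_{t<N}d_{t+k}^2\le S+4k$. Since $W\le2K$, we have

$$E\sum_{t<N}W(h_{t+1})^2\le E\sum_{t<N}W(h_t)^2+4K^2.$$

Sum (4) over $t<N$, take expectations, and use (5). Because $\delta'<1$, the result is $E\sum_{t<N}W(h_t)^2\le C(1+S)$. By (3) and $e\le\Lambda D$, we also have $e(h)^2\le C(d(h)^2+E_h(W^2))$. Therefore

$$E\sum_{t<N}e_t^2\le C(1+S).$$

Taking $N=T$ and letting $T\to\infty$ proves the first claim. For the second, let $N$ be the smaller of $T$ and the first $t$ with $\sum_{s\le t}d_s^2>R$. Then $S\le R$. Letting $T\to\infty$ shows that $\sum_te_t^2$ is almost surely finite on the event $\{\sum_td_t^2\le R\}$, and $R$ is arbitrary. *Q.E.D.*

PROOF OF PROPOSITION 1: Take $\rho=\sigma_2$ and $\rho'=\beta_1$, so that $B_1\rho=\tau$ and $B_1\rho'=\sigma_1$. Since $\beta_1$ covers the strictly positive strategy $\sigma_2$, it is itself strictly positive. By (F2), $\sum_td_t^2<\infty$ almost surely under both $P$ and $P^*$. By Lemma 2, the same is true of $\sum_te_t^2$. Both $\sigma_1$ and $\tau$ are bounded below by $\kappa$, so (F2) gives $P\ll P^*$ and $P^*\ll P$. This proves statement 1.

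Under the hypothesis of statement 2, $E_P\log(L_T(\sigma_2)/L_T(\beta_1))\le\log(1/w)$ for every $T$. The chain rule for relative entropy and Pinsker's inequality give $E_P\sum_td_t^2\le2\log(1/w)$. Now apply Lemma 2.

The two equivalences in statement 3 hold because $P$ and $P^*$ have the same null sets and $e_t\to0$. It remains to prove convergence when both players learn to predict.

Let $f(h)=\|\beta_1(h)-\sigma_2(h)\|+\|\beta_2(h)-\sigma_1(h)\|$. This function is bounded, and $f(h_t)\to0$ almost surely. By dominated convergence for conditional expectations (Blackwell and Dubins (1962, Theorem 2)), $E[f(h_{t+k})\mid h_t]\to0$ almost surely for each $k$. Each continuation $g$ of length $k$ has conditional probability at least $\kappa^{2k}$. Hence, almost surely, $f(h_tg)\to0$ for every $g$.

On such a path, suppose that $(\sigma_{1h_t},\sigma_{2h_t})\to(\rho_1,\rho_2)$ along a subsequence. Then $\beta_{ih_t}\to\rho_j$ along that subsequence. Since $\sigma_{ih_t}=B_i(\beta_{ih_t})$ and $B_i$ is continuous, $\rho_i=B_i\rho_j$ for both $i$. *Q.E.D.*

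Write $\Phi=B_1B_2$.

LEMMA 3: *Let $\alpha\ge1$ be rational.*

*(a) There are strictly positive, rational valued strategies $\gamma_1,\gamma_2,\dots\in\Sigma_1^\alpha$ with the following properties. The vector $\gamma_k(h_t)$ has entries of $O(\log(t+2))$ bits and is computable from $(k,h_t)$ in time $2^{O(k(\log(t+2))^\alpha)}$. For each $\sigma\in\Sigma_1^\alpha$ there are infinitely many $k$ such that*

$$\gamma_k(h_t)\ge(1-\varepsilon_t)\,\sigma(h_t)\quad\text{at every history.}\tag{6}$$

*(b) In a rational logit game, $B_i$ maps $\Sigma_j^\alpha$ into $\Sigma_i^\alpha$.*

*(c) In a rational logit game, there is an $\eta\in\Sigma_1^1$ such that $\|\Phi\eta(h_t)-\eta(h_t)\|\le\varepsilon_t$ at every history.*

PROOF: (a) List all pairs consisting of a machine and an integer clock constant $c$. Let each pair occur infinitely often, and let the $k$th pair have $c$ and program length $O(k)$. Run the $k$th machine on $(h_t,n)$, with $n=2|A_1|(t+2)^2$, for the time allowed by Definition 1. If it returns a mixed action, add $1/n$ to each coordinate, round up to a multiple of $1/n$, and normalize. Otherwise return the uniform distribution. If the machine computes $\sigma$ within its clock, then the vector before normalization dominates $\sigma(h_t)$ and has total mass at most $1+\varepsilon_t$. This gives (6).

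(b) By Lemma 1, to compute $B_i\rho(h)$ within $1/n$ it suffices to know $\rho$ within $O(1/n)$ at the histories $hg$ with $|g|<l$, where $l=O(\log(n+1))$. Beyond that depth $\rho$ may be replaced by the uniform strategy. Its continuation value is a constant, which does not affect choice probabilities. There are polynomially many such histories in $n$. Backward induction over them, to the required precision, takes time polynomial in $N$ apart from the calls to $\rho$.

(c) Let $\varphi$ send $x\in\Delta(A_1)$ to player 1's myopic logit response to player 2's myopic logit response to $x$. The map $\varphi$ is Lipschitz and has a fixed point. Searching a grid whose mesh is a small multiple of $\varepsilon_t$ therefore finds, in time polynomial in $t$, a rational $x_t$ with $\|\varphi(x_t)-x_t\|\le\varepsilon_t$. Set $\eta(h_t)=x_t$. Against a strategy that depends only on the date, continuation values depend only on the date, so the optimal response is myopic and again depends only on the date. Hence $\Phi\eta(h_t)=\varphi(x_t)$. *Q.E.D.*

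Inequality (6) implies $\|\gamma_k(h_t)-\sigma(h_t)\|\le2\varepsilon_t$ and $L_t(\sigma)\le2L_t(\gamma_k)$.

PROOF OF PROPOSITION 2: Let $r(t)=\lceil\log_2\log_2(t+4)\rceil$. Divide each path into epochs as follows. Epoch 1 starts at $T_1=0$. If epoch $n$ starts at $T_n$, define for $t\ge T_n$

$$R_{n,t}=\sum_{k\le r(t)}2^{-k}\prod_{T_n\le s<t}\frac{\gamma_k(h_s)(a_{1,s})}{\gamma_n(h_s)(a_{1,s})}.$$

The *rejection date* $S_n$ is the first $t\ge T_n$ at which $r(t)>n$ and $R_{n,t}>2^n$. It is infinite if there is no such date or if the epoch never starts. The next epoch starts at $T_{n+1}=2S_n+1$. Set

$$\beta(h_t)=\gamma_n(h_t)\qquad\text{for }T_n\le t<T_{n+1}.$$

Computing $\beta(h_t)$ requires only the $\gamma_k$ with $k\le r(t)$, evaluated at the initial segments of $h_t$, together with arithmetic on rationals of polynomial length. So $\beta\in\Sigma_1^{\alpha+}$. By Lemma 3(b), $B_2\beta\in\Sigma_2^{\alpha+}$ in every rational logit game.

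*Step 1: A sufficient condition for a last epoch.* Let player 1 use $\sigma$ and let player 2 use any strategy. Suppose that there is a constant $c$ such that, for infinitely many $n$,

$$\sigma(h_t)\le(1+c\varepsilon_t)\,\gamma_n(h_t)\qquad\text{whenever }T_n\le t<S_n.\tag{7}$$

I claim that almost surely there are only finitely many epochs.

Fix such an $n$ and condition on $h_{T_n}$. If player 1 used $\gamma_n$ from $T_n$ on, the sum defining $R_{n,t}$, extended over all $k$, would be a nonnegative martingale starting at 1. By the maximal inequality, $S_n$ would be finite with probability at most $2^{-n}$. By (7), each history at which rejection occurs is at most $e^c$ times as likely under $\sigma$ as under $\gamma_n$. So $S_n$ is finite with probability at most $e^c2^{-n}$. Infinitely many epochs would require every $S_n$ to be finite, and the claim follows.

*Step 2: Likelihood ratios in a last epoch.* Consider a path whose last epoch is $n$. Then $R_{n,t}\le2^n$ for all large $t$. Since $\beta$ is strictly positive, $L_t(\gamma_k)/L_t(\beta)$ is bounded for every $k$. By (6), $L_t(\sigma)/L_t(\beta)$ is bounded for every $\sigma\in\Sigma_1^\alpha$.

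*Step 3: Caution.* If $\sigma\in\Sigma_1^\alpha$, then (6) gives (7) with $c=2$. Steps 1 and 2 and (F1) show that $\beta$ covers $\sigma$.

*Step 4: Humility.* Fix a rational logit game and let $\tau=\Phi\beta$. Applying Lemma 1 twice gives, for any strategies $\rho,\rho'$ of player 1,

$$\|\Phi\rho(h)-\Phi\rho'(h)\|\le C\big(d_{2l}^*(h)+\delta^l\big).\tag{8}$$

Suppose that $T_n\le t<S_n$. On every continuation of $h_t$, the next epoch starts no earlier than $2t+3$. So $\beta$ and $\gamma_n$ agree at all $h_tg$ with $|g|\le t+2$. Taking $l=\lfloor t/2\rfloor+1$ in (8),

$$\|\tau(h_t)-\Phi\gamma_n(h_t)\|\le C\delta^{l}\le C\varepsilon_t\qquad\text{for }T_n\le t<S_n.\tag{9}$$

Take $\eta$ from Lemma 3(c). For infinitely many $n$, $\gamma_n$ is within $2\varepsilon_s$ of $\eta$ at all histories of length $s$, for every $s$. For these $n$, letting $l\to\infty$ in (8) gives $\|\Phi\gamma_n(h_t)-\Phi\eta(h_t)\|\le C\varepsilon_t$. Together with (9) and Lemma 3(c), this yields

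$$\|\tau(h_t)-\gamma_n(h_t)\|\le C\varepsilon_t\qquad\text{for }T_n\le t<S_n.$$

Now $\tau\ge\kappa$ and $T_n\ge n-1$. So for all sufficiently large $n$ of this kind, $\gamma_n(h_t)\ge\kappa/2$ at these dates, and (7) holds for $\sigma=\tau$ with a constant independent of $n$. By Step 1, there is $P^*$-almost surely a last epoch.

On a path whose last epoch is $n$, (9) holds for all $t\ge T_n$. Since $\Phi\gamma_n\ge\kappa$ and $\sum_t\varepsilon_t<\infty$, the ratio $L_t(\tau)/L_t(\Phi\gamma_n)$ is bounded. By Lemma 3(b), $\Phi\gamma_n\in\Sigma_1^\alpha$. So by Step 2 the ratio $L_t(\Phi\gamma_n)/L_t(\beta)$ is bounded as well. Hence $L_t(\tau)/L_t(\beta)$ is $P^*$-almost surely bounded, and (F1) gives strong humility. *Q.E.D.*

PROOF OF PROPOSITION 3: Let $m=\tanh1$ and $m'=\tanh(2m)$. Then $1/2<m<m'<1$. For $s\in\{-1,1\}$, let $f_s$ be the mixed action with mean $s/2$. The optimal response to $f_s$ has mean $sm$. The informed reply, denoted $\chi_s$, has mean $sm'$. Let $c_{s,t}$ be a rational mixed action, computable in time polynomial in $t$, with $c_{s,t}\ge(1-\varepsilon_t)\chi_s$. Let $\beta_i^0$ be player $i$'s belief from Proposition 2.

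*Statement 1.* I define signs $s_1(h)$ and $s_2(h)$ by induction on $|h|$. They determine strategies $f^i(h_t)=f_{s_i(h_t)}$ and $c^i(h_t)=c_{s_i(h_t),t}$ of player $i$'s opponent. Put

$$R_t^i=\frac{L_t(\beta_i^0)+L_t(c^i)}{L_t(f^i)},\qquad R_t=R_t^1+R_t^2.$$

Then $R_0=4$, and $R_t$ depends only on signs assigned before date $t$.

Given $h_t$, let $F(s_1,s_2)$ be the expectation of $R_{t+1}$ if the signs $(s_1,s_2)$ are assigned to $h_t$ and each player $i$ plays the action with mean $s_im$. Suppose that the signs were drawn with uniform marginals and correlation $1/(2m)$, which is less than 1. Given $s_i$, the opponent's action would have mean $s_i/2$, and so would have distribution $f_{s_i}$. The average of $F$ under this distribution is therefore $R_t$, and some pair of signs has $F\le R_t$.

The ratio $F/R_t$ is affine in $m$, with bounded coefficients. By approximating $m$, one can thus compute a pair with $F\le(1+\varepsilon_t)R_t$. Assign that pair to $h_t$.

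Fix an integer $M\ge8/\epsilon$. Let $\beta_i$ equal $f^i$ until the first date at which $R_t^i>M$, and equal $\beta_i^0$ from that date on. The construction uses polynomially many calls to $\beta_1^0$ and $\beta_2^0$. So $\beta_i\in\Sigma_j^{\alpha+}$ and $B_i\beta_i\in\Sigma_i^{\alpha+}$.

On every path, $L_t(\beta_i^0)/L_t(\beta_i)$ is bounded. By (F1), $\beta_i$ is therefore $\alpha$-cautious, and player $i$ has level $\alpha$.

Next let $\tau$ be the informed reply to $\beta_i$. On a path with no switch, $L_t(\tau)\le2L_t(c^i)\le2ML_t(\beta_i)$. After a switch at $h$, the belief, the optimal strategy, and the informed reply all coincide with those for $\beta_i^0$, because the discount factors are zero. The history $h$ has positive probability under the distribution $P^*$ associated with $\beta_i^0$. Strong humility of $\beta_i^0$ then implies that $L_t(\tau)/L_t(\beta_i)$ is almost surely bounded after $h$. So $\beta_i$ is strongly humble.

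Finally, suppose that each player $i$ always played the action with mean $s_i(h_t)m$. Then $R_t/\prod_{s<t}(1+\varepsilon_s)$ would be a nonnegative supermartingale. The product is at most 2, so $R_t$ would ever exceed $M$ with probability at most $8/M\le\epsilon$. Actual play coincides with this process until someone switches. Hence, with probability at least $1-\epsilon$, no one ever switches.

On that event, every forecast has mean $\pm1/2$ and every mixed action has mean $\pm m$. The forecast errors are therefore bounded away from zero. No profile with means $\pm m$ is an equilibrium of the stage game, because $m\ne\tanh(2m)$. So no limit point of the continuation profiles is an equilibrium.

*Statement 2.* Use a single sequence of signs, for player 2, and put $R_t=L_t(\beta_2^0)/L_t(f^2)$. Suppose that the sign $s$ is assigned to $h_t$ and that player 1 plays $\chi_s$. Averaged over the two values of $s$, the expectation of $R_{t+1}/R_t$ is

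$$\frac12\left(\frac{1+m'}{3/2}+\frac{1-m'}{1/2}\right)=\frac{4-2m'}{3}<1.$$

So one can compute a sign for which this expectation is at most 1. Assign it to $h_t$.

Let $\beta_2$ equal $f^2$ until $R_t>2$, and equal $\beta_2^0$ from then on. As before, player 2 has level $\alpha$. Against the informed reply, $R_t$ stopped at the switch is a nonnegative supermartingale starting at 1. So with probability at least $1/2$ he never switches. On that event he forecasts $\pm1/2$ at every date, while the informed reply has mean $\pm m'$. He is therefore not humble. *Q.E.D.*

## REFERENCES

BLACKWELL, D., AND L. DUBINS (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

FOSTER, D. P., AND S. HART (2018): "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior*, 109, 271–293.

FOSTER, D. P., AND R. V. VOHRA (1997): "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, 21, 40–55.

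FOSTER, D. P., AND H. P. YOUNG (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 12848–12853.

——— (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

FUDENBERG, D., AND D. KREPS (1993): "Learning Mixed Equilibria," *Games and Economic Behavior*, 5, 320–367.

FUDENBERG, D., AND D. LEVINE (1992): "Maintaining a Reputation when Strategies are Imperfectly Observed," *Review of Economic Studies*, 59, 561–579.

GOLD, E. M. (1967): "Language Identification in the Limit," *Information and Control*, 10, 447–474.

HARSANYI, J. C. (1973): "Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points," *International Journal of Game Theory*, 2, 1–23.

KAKADE, S. M., AND D. P. FOSTER (2008): "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, 74, 115–130.

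KALAI, E., AND E. LEHRER (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

LEIKE, J., J. TAYLOR, AND B. FALLENSTEIN (2016): "A Formal Solution to the Grain of Truth Problem," arXiv:1609.05058.

LESLIE, D. S., AND E. J. COLLINS (2003): "Convergent Multiple-Timescales Reinforcement Learning Algorithms in Normal Form Games," *Annals of Applied Probability*, 13, 1231–1251.

NACHBAR, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

——— (2005): "Beliefs in Repeated Games," *Econometrica*, 73, 459–480.

NOGUCHI, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

NORMAN, T. W. L. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

SHIRYAEV, A. N. (1996): *Probability*, 2nd ed. New York: Springer.

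WYETH, C., M. HUTTER, J. LEIKE, AND J. TAYLOR (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
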